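# A QUARTER-POWER THRESHOLD FOR HESSIAN VARIATION IN THE LOCAL PHASE OF ACC-RSRN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local phase of Accelerated Randomized Subspace Regularized Newton (Acc-RSRN) converges in $\widetilde O(n\sqrt{\bar\kappa_r}/r)$ iterations when the objective is sufficiently close to quadratic. Here $n$ is the dimension and $\bar\kappa_r$ is the tail-average condition number at cutoff $r$. We determine how close it must be. For large $n/r$ and $\bar\kappa_r$, we construct a smooth strongly convex function whose Hessian is everywhere within a factor $1\pm O(\bar\kappa_r^{-1/4})$ of one fixed matrix. With Gaussian sketches and its prescribed parameters, the local recursion retains a constant fraction of its initial error on this function for $\exp(\Omega(n/r))$ iterations, with high probability. An analogous bound holds for $s$ coordinates drawn from exact ridge leverage scores, provided $n/s$ and $\bar\kappa_r/(s/r)^2$ are large. Conversely, variation $c\,\bar\kappa_r^{-1/4}$ preserves the accelerated rate, once the momentum gain is divided by $\sqrt2$ and the gradient-dependent ridge is equally small in relative terms. The failure is caused by updating the Hessian: with a frozen Hessian, a small constant variation is tolerated.

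## 1 INTRODUCTION

Newton-type methods recompute curvature as they move, and moderate changes in curvature do them little harm. For example, randomized subspace Newton loses only a constant factor in its rate when the Hessians at different points agree up to constant factors (Gower et al., 2019). The accelerated gradient method of Nesterov (1983) is just as tolerant. One might expect the same of a method that combines the two.

Anonymous (2026) proposed such a combination, Acc-RSRN, by adding momentum to the regularized subspace method of Fuji et al. (2025). Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of the Hessian $\mathbf H_\star$ at a minimizer $\mathbf x_\star$. The local phase of their method needs $\widetilde O(n\sqrt{\bar\kappa_r}/r)$ iterations, where

$$\bar\kappa_r=\frac1{n-r}\sum_{i>r}\frac{\lambda_i}{\lambda_n}.$$

The guarantee holds in a very small neighborhood. Say that $f$ has *variation* $\epsilon$ on a set, relative to a matrix $\mathbf H\succ0$, if on that set

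$$(1-\epsilon)\mathbf H\preceq\nabla^2f(\mathbf x)\preceq(1+\epsilon)\mathbf H. \tag{1.1}$$

Their proof needs variation of order $(r/(n\bar\kappa_r))^{3/2}$ relative to $\mathbf H_\star$. Their algorithm keeps a monotonicity safeguard until it can certify entry into such a region. We ask whether a restriction of this kind is real:

*How much Hessian variation can accelerated subspace Newton withstand?*

**Our results: A sharp threshold.** Up to constants, the answer is $\bar\kappa_r^{-1/4}$:

$$\underbrace{\epsilon\lesssim\Big(\frac r{n\bar\kappa_r}\Big)^{3/2}}_{\text{acceleration, prior analysis}}\qquad\underbrace{\epsilon\le c\,\bar\kappa_r^{-1/4}}_{\text{acceleration, Theorem 4.1}}\qquad\underbrace{\epsilon\ge C\,\bar\kappa_r^{-1/4}}_{\text{failure possible, Theorem 3.2}}$$

The main result is the last entry. For large $n/r$ and $\bar\kappa_r$, we give an explicit strongly convex function on which the Gaussian local recursion, started without momentum, falls into a self-sustained oscillation. Every step passes the Armijo test, and the parameters are computed from the exact spectrum. Still, with high probability, the error does not drop below a constant fraction of its initial value for $\exp(\Omega(n/r))$ iterations.

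The middle entry shows that the exponent $1/4$ is exact. It requires dividing the momentum gain by $\sqrt2$, and keeping the gradient-dependent ridge below an $\epsilon$ fraction of the fixed ridge. The two theorems also determine the affine-invariant radius of local acceleration (Corollary 4.2). For Gaussian sketches, they determine the best complexity obtainable by lowering the gain (Corollary 4.3).

**Why fresh Hessians hurt.** A sketch mixes each flat direction with many stiff ones. The average step length along a flat direction therefore depends on the curvature of the stiff directions. When that curvature depends on position, the mean Newton direction need not be a gradient field. It can then feed energy into the oscillations that momentum creates. The least damped oscillations lose only a fraction of order $\bar\kappa_r^{-1/4}$ of their amplitude per period, so variation of that size can sustain them. Freezing the Hessian removes the effect.

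**Two Hessian access models.** One construction covers both Gaussian sketching and ridge leverage score sampling with exact scores. With $s$ sampled coordinates, the stall lasts $\exp(\Omega(\min\{n/s,s/r\}))$ iterations, provided that this minimum and $\bar\kappa_r/(s/r)^2$ are large. For the prescribed $s\gtrsim r\log^3n$, this is superpolynomial in $n$ whenever $s\le n/\log^3n$.

**Additional related work.** The quadratic theory behind Acc-RSRN comes from accelerated sketch-and-project (Tu et al., 2017; Gower et al., 2018; Dereziński et al., 2025). With a fixed metric, accelerated subspace methods extend to strongly convex functions (Tu et al., 2017; Omiya et al., 2026). Our upper bound adapts that standard Lyapunov argument, and we claim no novelty for its frozen-Hessian case. Reusing Hessians is also familiar as a way to save computation (Doikov et al., 2023).

The sensitivity of momentum to relative gradient errors is well studied (Lessard et al., 2016; Gannot, 2019; Vasin et al., 2025). For instance, Gannot proves that the triple momentum method tolerates errors of order $\kappa^{-1/2}$ at condition number $\kappa$. Two works are closest to our mechanism. Banman et al. (2022) show that periodic covariate shift can destabilize momentum by parametric resonance. Ochoa et al. (2025) show that linear non-conservative fields can destabilize Nesterov's ODE. In these works the disturbance is supplied from outside. Here the gradients are exact, the sketches are i.i.d., and the algorithm generates the disturbance from one fixed function. Cycles on strongly convex functions are known for the heavy-ball method (Lessard et al., 2016; Goujaud et al., 2023), where they occur without a changing metric.

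Our amplitude equations borrow the explosive $1{:}2$ resonance of Cherry (1925). Saturating it by a nonlinear frequency shift is classical in plasma physics (Weiland & Wilhelmsson, 1977). We also use standard ideas from averaging (Sanders et al., 2007), stochastic approximation (Benaïm, 1999), and drift analysis (Hajek, 1982).

**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms, $\preceq$ for the Loewner order, and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. We write $f_\star=f(\mathbf x_\star)$, and $\mathbb E_k$ for expectation given the history before sketch $k$. Positive constants $c,C$ may change between lines and depend at most on the Armijo parameter $\alpha$.

## 2 THE LOCAL RECURSION OF ACC-RSRN

On a convex function, the local phase starts from $\mathbf v_0=\mathbf x_0$, draws i.i.d. sketches $\mathbf S_k$, and performs

$$\begin{aligned}\mathbf y_k&=\frac{\mathbf x_k+q\mathbf v_k}{1+q},&\mathbf d_k&=\mathbf S_k^\top\mathbf M_k^{-1}\mathbf S_k\nabla f(\mathbf y_k),\\ \mathbf x_{k+1}&=\mathbf y_k-t_k\mathbf d_k,&\mathbf v_{k+1}&=(1-q)\mathbf v_k+q\mathbf y_k-\theta t_k\mathbf d_k,\end{aligned}\tag{2.1}$$

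where

$$\mathbf M_k=\mathbf S_k\nabla^2f(\mathbf y_k)\mathbf S_k^\top+\big(\eta+c_2\|\nabla f(\mathbf y_k)\|^\gamma\big)\mathbf I. \tag{2.2}$$

The step $t_k$ comes from Armijo backtracking, started at one, with parameter $\alpha\in(0,1/2)$. We allow any $c_2\ge0$ and $\gamma>0$.

**Sketches and parameters.** The parameters are computed from a reference matrix $\mathbf H$, which is $\mathbf H_\star$ unless stated otherwise. Let $T_r=\sum_{i>r}\lambda_i(\mathbf H)$. Anonymous (2026) analyze two models.

- **Model G.** The sketch has $s=2r\le n$ rows with i.i.d. $\mathcal N(0,1/s)$ entries, and
$$\eta=T_r/s,\qquad\mu=c_{\rm G}s/(4n\bar\kappa_r),\qquad\nu_0=C_{\rm G}n/s.$$
Here $c_{\rm G}\le1$ is an absolute constant and $C_{\rm G}$ is a sufficiently large one. We take $C_{\rm G}\ge1000/c_{\rm G}^2$.
- **Model R.** Here $C\log n\le r<n/4$. The sketch selects the distinct coordinates among $s\ge Cr\log^3n$ independent draws from the ridge leverage scores of $\mathbf H+\eta\mathbf I$, taken at effective dimension $4r$. The parameters are
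$$\eta=T_r/(n-r),\qquad\mu=r/(4n\bar\kappa_r),\qquad\nu_0=4n/r.$$

The prescribed *momentum gain* is $\theta_0=(\mu\nu_0)^{-1/2}\asymp\sqrt{\bar\kappa_r}$. Any $\nu\ge\nu_0$ is also a valid second-moment bound in their theory, so we consider the tunings

$$1\le\theta\le\theta_0,\qquad q=\mu\theta,\qquad\nu=1/(q\theta)\ge\nu_0. \tag{2.3}$$

The choice $\theta=1$ gives the method without momentum.

**Unit steps.** Set $\epsilon_0=\min\{1/100,(1-2\alpha)/3\}$.

**Lemma 2.1** (Armijo acceptance)**.** *Let $\mathbf g=\nabla f(\mathbf y)$ and $\mathbf d=\mathbf S^\top\mathbf M^{-1}\mathbf S\mathbf g$, with $\mathbf M\succ0$ and $\mathbf M\succeq(1-\epsilon_0)\mathbf S\mathbf H\mathbf S^\top$. If $\nabla^2f\preceq(1+\epsilon_0)\mathbf H$ on $[\mathbf y,\mathbf y-\mathbf d]$, then*
$$f(\mathbf y-\mathbf d)\le f(\mathbf y)-\tfrac12(1-3\epsilon_0)\,\mathbf g^\top\mathbf d.$$
*In particular, the unit step is accepted.*

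*Proof.* Insert $\|\mathbf d\|_{\mathbf H}^2\le\mathbf g^\top\mathbf d/(1-\epsilon_0)$ into Taylor's upper bound. □

## 3 FAILURE ABOVE THE THRESHOLD

### 3.1 ASSUMPTIONS AND MAIN THEOREM

Let $\Gamma=n/s$ in model G and $\Gamma=\min\{n/s,s/r\}$ in model R.

**Assumption 3.1** (Parameter regime)**.** *The dimension $n$ is divisible by four. The parameters (2.3) are computed for a prescribed value $\bar\kappa_r=K\ge1$. For a sufficiently large constant $C_\star$,*
$$\Gamma\ge C_\star,\qquad\theta\ge C_\star\,s/r.$$
*Model R uses exact ridge leverage scores.*

At the prescribed gain $\theta_0$, the second inequality asks for $K\ge C$ in model G and $K\ge C(s/r)^2$ in model R.

**Theorem 3.2** (Self-sustained oscillation)**.** *Under Assumption 3.1, in either model, there are a strongly convex $f\in C^\infty(\mathbb R^n)$ and a point $\mathbf x_0\ne\mathbf x_\star$ with the following properties.*

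1. *The Hessian $\mathbf H_\star$ has $\bar\kappa_r=K$, and $f$ has variation $C\theta^{-1/2}$ on all of $\mathbb R^n$ relative to $\mathbf H_\star$.*
2. *With probability at least $1-e^{-c\Gamma}$, the recursion (2.1)–(2.2) satisfies*
$$f(\mathbf x_k)-f_\star\ge c\,\big(f(\mathbf x_0)-f_\star\big)\qquad\text{for all }k\le e^{c\Gamma}.$$

*For $\theta=\theta_0$, the variation is $O(\bar\kappa_r^{-1/4})$.*

This does not contradict the local theorem of Anonymous (2026), whose neighborhood excludes $\mathbf x_0$. Nor does it concern their safeguarded global phase. It limits how far that neighborhood, and hence the entry test, can be relaxed.

### 3.2 OUTLINE OF THE CONSTRUCTION

Put $\sigma=\theta^{-1/2}$. The complete proof is in Appendix A.

**Step 1: Two oscillators and a stiff bulk.** The Hessian $\mathbf H_\star$ is the identity outside a three-dimensional subspace. Inside it, the eigenvalues are $\lambda$, $4\lambda$, and a smaller one that sets $\bar\kappa_r$. Momentum turns the first two coordinates $x_1,x_2$ into oscillators with frequencies in ratio $1{:}2$. We choose $\lambda$ so that their damping per period has order $\sigma$.

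**Step 2: Curvature as a pump.** We multiply the bulk curvature by $1+C\sigma x_2$. The bulk coordinates stay near zero, so the gradient barely changes. The reduced Hessian does change, and the mean step length is multiplied by $1-30\sigma x_2$. This lets the second oscillator pump the first. A cubic term returns energy to the second, and a quartic term limits the growth. The averaged dynamics reduce to a damped particle in a potential well.

**Step 3: Controlling the noise.** Concentration bounds keep the iterates near the averaged dynamics and keep the other coordinates small. A union bound extends this to $e^{c\Gamma}$ iterations.

## 4 ACCELERATION BELOW THE THRESHOLD

### 4.1 A ROBUST CONVERGENCE THEOREM

**Theorem 4.1** (Robust acceleration)**.** *Consider either model with reference matrix $\mathbf H$ and $1\le\theta\le\theta_0/\sqrt2$. Let $\nabla f(\mathbf x_\star)=0$ and $R\in(0,\infty]$. Suppose that $f\in C^2$ has variation $\epsilon\le\epsilon_0$ relative to $\mathbf H$ on $\mathcal B=\{\mathbf x:\|\mathbf x-\mathbf x_\star\|_{\mathbf H}\le R\}$. Assume one of the following.*

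- *(Fresh Hessians.) The matrix $\mathbf M_k$ is given by (2.2), $\epsilon^2\theta\le1/50$, and $c_2\|\nabla f\|^\gamma\le\epsilon\eta$ on $\mathcal B$.*
- *(Frozen Hessian.) The matrix is $\mathbf M_k=\mathbf S_k\mathbf H\mathbf S_k^\top+\eta\mathbf I$.*

*If $\|\mathbf x_0-\mathbf x_\star\|_{\mathbf H}\le R/100$, there is an event $\mathcal G$ of probability at least $0.99$ such that, for all $k$,*
$$\mathbb E[f(\mathbf x_k)-f_\star\mid\mathcal G]\le3(1-q/2)^k\big(f(\mathbf x_0)-f_\star\big).$$
*When $R=\infty$, the event has probability one.*

*Proof sketch.* We put the objective itself in the Lyapunov function, so that convexity absorbs the nonlinearity of the gradient. The change in the mean preconditioner then enters only one cross term. Half of the descent is available to absorb that term, leaving a relative error $O(q\theta\epsilon^2)$. See Appendix B.2.

### 4.2 THE LOCAL RADIUS AND THE BEST TUNING

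Let $L$ be the affine-invariant Lipschitz constant of the Hessian, that is, the least number with

$$\big\|\mathbf H_\star^{-1/2}\big(\nabla^2f(\mathbf x)-\nabla^2f(\mathbf x')\big)\mathbf H_\star^{-1/2}\big\|\le L\|\mathbf x-\mathbf x'\|_{\mathbf H_\star}.$$

**Corollary 4.2** (Sharp radius)**.** *Let $\theta=\theta_0/\sqrt2\ge1$ and $\epsilon=\min\{\epsilon_0,(50\theta)^{-1/2}\}$. Suppose the ridge condition of Theorem 4.1 holds with $R=\epsilon/L$. Then its conclusion holds, with $q\asymp r/(n\sqrt{\bar\kappa_r})$, whenever*
$$L\|\mathbf x_0-\mathbf x_\star\|_{\mathbf H_\star}\le c\,\bar\kappa_r^{-1/4}.$$
*Under Assumption 3.1, the example of Theorem 3.2 has $L\|\mathbf x_0-\mathbf x_\star\|_{\mathbf H_\star}\le C\bar\kappa_r^{-1/4}$.*

For comparison, let $L_H$ be the Euclidean Lipschitz constant of the Hessian, so that $L\le L_H\lambda_n^{-3/2}$. The conditions of Anonymous (2026, Theorem 3.3 and (A.6)) force $\|\mathbf x_0-\mathbf x_\star\|_{\mathbf H_\star}\le\mu^2\lambda_n^{3/2}/L_H$. Their radius is therefore at most of order $(r/(n\bar\kappa_r))^2/L$.

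A smaller gain tolerates more variation but converges more slowly. The next result gives the exact price.

**Corollary 4.3** (Best gain)**.** *Consider model G with $c_2=0$, $4\mid n$, $n/r\ge C$, $C\le K\le e^{cn/r}$, and $0<\epsilon\le\epsilon_0$. Let $\mathcal F$ be the class of functions with $\bar\kappa_r=K$ and variation $\epsilon$ on $\mathbb R^n$ relative to $\mathbf H_\star$. For a sufficiently small constant $c_*$, let $N_\theta$ be the least $k$ such that*
$$\mathbb E[f(\mathbf x_k)-f_\star]\le c_*\big(f(\mathbf x_0)-f_\star\big)\quad\text{for all }f\in\mathcal F\text{ and all }\mathbf x_0.$$
*Then, over the tunings (2.3),*
$$\min_\theta N_\theta\asymp\frac nr\big(\sqrt K+\epsilon^2K\big).$$

For fixed $\epsilon>0$, no such tuning improves on the nonaccelerated order $n\bar\kappa_r/r$. The frozen-Hessian recursion attains $O(n\sqrt{\bar\kappa_r}/r)$ on the same class.

## 5 CONCLUSIONS

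In the regimes above, the local recursion of Acc-RSRN tolerates relative Hessian variation of order $\bar\kappa_r^{-1/4}$ and no more. Its neighborhood of acceleration is much larger than previously proved, but in the worst case it must shrink as the conditioning worsens.

The lower bound concerns the recursion (2.1)–(2.3), and other momentum schemes may behave differently. Sharpness refers to the relative measure (1.1), and we do not determine the best Euclidean radius. Our constants are not optimized, so the example makes no prediction about small instances.

## REFERENCES

Anonymous. Acc-RSRN: Accelerated randomized subspace regularized Newton. Submission to ICLR 2027, 2026.

K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. In *ICLR*, 2022.

M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1999.

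T. M. Cherry. Some examples of trajectories defined by differential equations of a generalised dynamical type. *Transactions of the Cambridge Philosophical Society*, 23, 1925.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

M. Dereziński, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. *SIAM Journal on Matrix Analysis and Applications*, 46(4), 2025.

N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *ICML*, 2023.

T. Fuji, P.-L. Poirion, and A. Takeda. Theoretical analysis of the randomized subspace regularized Newton method for non-convex optimization. *Open Journal of Mathematical Optimization*, 6, 2025.

O. Gannot. A frequency-domain analysis of inexact gradient methods. arXiv:1912.13494, 2019.

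B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

R. M. Gower, F. Hanzely, P. Richtárik, and S. U. Stich. Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization. In *NeurIPS*, 2018.

R. M. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: Randomized subspace Newton. In *NeurIPS*, 2019.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27(2), 1983.

D. E. Ochoa, M. Abdelgalil, and J. I. Poveda. On the instability of Nesterov's ODE under non-conservative vector fields. arXiv:2501.13244, 2025.

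G. Omiya, P.-L. Poirion, and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

P. Rathore, Z. Frangella, J. Yang, M. Dereziński, and M. Udell. Have ASkotch: A neat solution for large-scale kernel ridge regression. *Journal of Machine Learning Research*, 27, 2026.

J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Weiland and H. Wilhelmsson. *Coherent Non-Linear Interaction of Waves in Plasmas*. Pergamon, 1977.

S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss–Seidel. In *ICML*, 2017.

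## A PROOFS FOR THE LOWER BOUND

Assumption 3.1 is in force, and $C_\star$ is chosen last. No other constant depends on it. We may therefore take $s/n$, $1/\nu$, and $\sigma=\theta^{-1/2}$ as small as needed. In both models, $\nu\ge1000n/s$ and $q=\sigma^2/\nu$.

We use three standard facts.

- **(F1)** In model G, $\mathbb E\|\mathbf S\|^2\le12n/s$ and $\mathbb E[\|\mathbf S\|^2\mathbf S^\top\mathbf S]\preceq36(n/s)\mathbf I$ (Anonymous, 2026, Lemma B.3).
- **(F2)** For $s\le m$, all singular values of an $s\times m$ standard Gaussian matrix are within $\sqrt s+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(F3)** If $\xi$ has subexponential norm at most $b$, then $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le e^{Ct^2b^2}$ for $|t|\le c/b$. If $\xi$ is centered and $|\xi|\le b$, then $\mathbb Ee^{t\xi}\le e^{t^2\mathbb E\xi^2}$ for $|t|\le1/b$ (Vershynin, 2018, Sections 2.7–2.8).

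### A.1 THE MEAN STEP ALONG FLAT DIRECTIONS

Split the coordinates into four equal groups. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors that are constant on groups, with entries $\pm n^{-1/2}$ and sign patterns $++--$, $+-+-$, and $+--+$. Let $\mathcal V$ be their span and $\boldsymbol\Pi$ the orthogonal projector onto $\mathcal V^\perp$. For any vector $\mathbf x$, write $x_j=\mathbf e_j^\top\mathbf x$.

In model R, let the draws be uniform. We verify in A.3 that this is the leverage score law of our instance. Set $\eta_0=(n-r-3)/s$ in model G and $\eta_0=(n-r-3)/(n-r)$ in model R. For $|\rho|\le1/2$, define

$$\widetilde{\mathbf S}=\mathbf S/\sqrt{\eta_0},\qquad\mathbf W=\widetilde{\mathbf S}^\top\widetilde{\mathbf S},\qquad\mathbf Z_\rho=\widetilde{\mathbf S}^\top\big(\mathbf I+(1+\rho)\widetilde{\mathbf S}\boldsymbol\Pi\widetilde{\mathbf S}^\top\big)^{-1}\widetilde{\mathbf S}.$$

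**Lemma A.1** (Sketch moments)**.** *There is $p\in[0.9s/n,1.1s/n]$ such that*
$$\mathbb E\mathbf W=p\mathbf I,\qquad\mathbb E[\|\mathbf W\|\mathbf W]\preceq40p\mathbf I,\qquad\mathbb E[\mathbf W(\mathbf I+\mathbf W)^{-1}]\succeq0.47p\mathbf I.$$
*There is also a function $\phi$ with $\mathbb E\mathbf Z_\rho\mathbf e=\phi(\rho)\mathbf e$ for all $\mathbf e\in\mathcal V$, and*
$$0.4p\le\phi(0)\le p,\qquad\phi'(0)\le-p/9,\qquad|\phi''|\le8p.$$

*Proof.* In model G, $p=1/\eta_0$ and $\mathbb E\mathbf W^2=p\,\frac{n+s+1}{n-r-3}\mathbf I$. In model R, $\eta_0\mathbf W$ is a coordinate projector and $p=(1-(1-1/n)^s)/\eta_0$. Together with (F1), this gives the first two claims and $\mathbb E\mathbf W^2\preceq1.1p\mathbf I$. The third follows from $w/(1+w)\ge(3w-w^2)/4$ for $w\ge0$.

The matrix $\mathbb E\mathbf Z_\rho$ commutes with every coordinate permutation that preserves the partition. Permutations within groups show that it preserves the space of groupwise constant vectors. Permutations of the groups show that it acts there as a combination of the identity and the all-ones matrix. Hence it is scalar on $\mathcal V$.

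Put $\mathbf N=\widetilde{\mathbf S}\boldsymbol\Pi\widetilde{\mathbf S}^\top$ and $\mathbf a=\widetilde{\mathbf S}\mathbf e_1$, so that $\phi(\rho)=\mathbb E\,\mathbf a^\top(\mathbf I+(1+\rho)\mathbf N)^{-1}\mathbf a$. The bounds on $\phi(0)$ follow from $\mathbf W(\mathbf I+\mathbf W)^{-1}\preceq\mathbf Z_0\preceq\mathbf W$. The bound on $\phi''$ follows from $2w^2/(1+w/2)^3\le8$.

Finally, $-\phi'(0)=\mathbb E\,\mathbf a^\top\mathbf N(\mathbf I+\mathbf N)^{-2}\mathbf a$. In model R, $\|\eta_0\mathbf N-\mathbf I\|\le3s/n$, so the spectrum of $\mathbf N$ lies in $[1/2,2]$. In model G, this holds with probability at least $1/2$ by (F2), and $\mathbf N$ is independent of $\mathbf a$. Since $w/(1+w)^2\ge2/9$ on $[1/2,2]$, we obtain $-\phi'(0)\ge p/9$. □

In particular, $\nu p\ge900$.

### A.2 THE AMPLITUDE EQUATIONS

Let $\Phi_t$ be the flow on $\mathbb C^2$ of

$$\dot A_1=\tfrac32\big(-A_1+i\bar A_1A_2-\tfrac{3i}{10}|A_1|^2A_1\big),\qquad\dot A_2=\tfrac32\big(-2A_2-iA_1^2\big), \tag{A.1}$$

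and let $A^\circ=(\sqrt{20},3)$.

**Lemma A.2** (A trap reached from rest)**.** *There are bounded sets $\mathcal U_0\subset\mathcal U\subset\mathbb C^2$ with $A^\circ\in\mathcal U_0$, and absolute constants $t_0\ge1$ and $\delta_0,c_0>0$, with the following properties.*

1. *For $A\in\mathcal U_0$, the closed $\delta_0$-ball about $\Phi_t(A)$ lies in $\mathcal U$ for all $t\ge0$, and in $\mathcal U_0$ for all $t\ge t_0$.*
2. *For $A\in\mathcal U$ and real $t$, we have $(\operatorname{Re}e^{-it}A_1)^2+(\operatorname{Re}e^{-2it}A_2)^2\ge c_0$.*

*Proof.* Let a prime denote $\frac23\frac d{dt}$. For $A_1\ne0$, set $J=|A_1|^2$ and $X+iY=iA_2\bar A_1^2/J$. Then $A_1'/A_1=X-1+i\Omega$ with $\Omega=Y-\frac3{10}J$, and

$$J'=2J(X-1),\qquad X'=-2X+J+2\Omega Y,\qquad Y'=-2Y-2\Omega X.$$

Put $u=\log J$ and $D=JY-\frac3{20}J^2$. Then $u'=2(X-1)$ and $\Omega Y=D^2/J^2-\frac9{400}J^2$. Substitution gives the equivalent system

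$$D'=-4D,\qquad u''+2u'+\frac{dU}{du}=4D^2e^{-2u},\qquad U(u)=4u-2e^u+\tfrac9{200}e^{2u}.$$

We have $dU/du=\frac9{100}(J-20)(J-\frac{20}9)$. At the equilibrium $(u,u',D)=(\log20,0,0)$, the linearization has characteristic polynomial $(z+4)(z^2+2z+32)$. Hence the corresponding circle

$$\mathcal O=\{A:J=20,\ X=1,\ Y=3\}$$

is asymptotically stable for (A.1).

At $A^\circ$ we have $(u,u',D)=(\log20,-2,0)$. So $D$ remains zero, and the energy $\frac12(u')^2+U(u)$ has derivative $-2(u')^2$. It starts at $U(\log20)+2$, while the barrier has height

$$U(\log\tfrac{20}9)-U(\log20)=\tfrac{160}9-4\log9>8.$$

The solution therefore stays in a compact part of the well $J>20/9$. By LaSalle's principle it converges to $\mathcal O$. Along it, $Y=\frac3{20}J\ge1/3$.

Let $\mathcal K$ be the union of this forward orbit and $\mathcal O$, a compact set. If $A\in\mathcal K$ and $\operatorname{Re}e^{-it}A_1=0$, then $\operatorname{Re}e^{-2it}A_2=-Y\ne0$. By compactness, property 2 holds on the closed $\delta_1$-neighborhood $\mathcal U$ of $\mathcal K$ for some $\delta_1>0$.

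Choose $\delta_0\le\delta_1/4$ so that the closed $2\delta_0$-neighborhood of $\mathcal O$ is attracted to $\mathcal O$, with forward orbits staying within $\delta_1/2$ of $\mathcal O$. Let $\mathcal U_0$ be this neighborhood together with $A^\circ$. Attraction is uniform on the compact set $\mathcal U_0$. Taking $t_0$ so that all these orbits are within $\delta_0$ of $\mathcal O$ from time $t_0$ onward proves property 1. □

### A.3 THE OBJECTIVE

Define

$$\lambda=\frac q{\phi(0)},\qquad\lambda_{\min}=\frac{n-r-3+5\lambda}{(n-r)K-1},\qquad\ell=\frac{\lambda_{\min}}\lambda,\qquad c_\phi=\frac{30\,\phi(0)}{|\phi'(0)|}\le270.$$

Lemma A.1 gives

$$q\le p\lambda\le2.5q,\qquad\lambda\le\frac{2.5\sigma^2}{\nu p}\le\sigma^2. \tag{A.2}$$

Also $\lambda_{\min}\in[0.9/K,1/K]$. Thus $q\ell=\phi(0)\lambda_{\min}$ lies between $0.3s/(nK)$ and $1.1s/(nK)$. Since $cr/(nK)\le\mu\le s/(4nK)$,

$$q\ell\ge\mu,\qquad\ell\le\frac{Cs}{r\theta}\le\frac C{C_\star}. \tag{A.3}$$

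Set

$$\mathbf H=\boldsymbol\Pi+\lambda\big(\mathbf e_1\mathbf e_1^\top+4\mathbf e_2\mathbf e_2^\top+\ell\,\mathbf e_3\mathbf e_3^\top\big).$$

Its smallest eigenvalue is $\lambda_{\min}$, and $T_r=n-r-3+5\lambda+\lambda_{\min}$. Hence $\bar\kappa_r=K$, and the prescribed ridge satisfies $\eta_0\le\eta\le(1+\lambda)\eta_0$. Every matrix function of $\mathbf H$ has constant diagonal. Exact ridge leverage score sampling is therefore uniform.

Let $a_0=1+\sup_{A\in\mathcal U}|A|$. Fix a smooth function $\chi$ that equals one on $(-\infty,a_0^2+2]$ and zero on $[a_0^2+3,\infty)$. The objective is

$$f(\mathbf x)=\frac12\mathbf x^\top\mathbf H\mathbf x+\sigma\,\chi\Big(x_1^2+x_2^2+\frac{\|\boldsymbol\Pi\mathbf x\|^2}\lambda\Big)\Big[\lambda\Big(12x_1^2x_2+\frac3{10}x_1^4\Big)+\frac{c_\phi}2x_2\|\boldsymbol\Pi\mathbf x\|^2\Big], \tag{A.4}$$

and the starting point is $\mathbf x_0=\sqrt{20}\,\mathbf e_1+3\mathbf e_2$.

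**Regularity.** In the variable $\hat{\mathbf x}=\lambda^{-1/2}\mathbf H^{1/2}\mathbf x$, we have $f=\lambda[\frac12\|\hat{\mathbf x}\|^2+\sigma G(\hat{\mathbf x})]$. Here $G$ is a smooth function of $(\hat x_1,\hat x_2,\|\boldsymbol\Pi\hat{\mathbf x}\|^2)$ that vanishes when these arguments are large. Its derivatives of order at most three have operator norms bounded by an absolute constant. Its gradient and Hessian vanish at zero.

Consequently $\mathbf x_\star=0$, $\mathbf H_\star=\mathbf H$, and $f$ has variation $C\sigma\le\epsilon_0$ everywhere. This proves part 1 of Theorem 3.2. By Lemma 2.1, every $t_k$ equals one. Moreover, $L\le C\sigma/\sqrt\lambda$ and $\|\mathbf x_0\|_{\mathbf H}^2=56\lambda$, so

$$L\|\mathbf x_0-\mathbf x_\star\|_{\mathbf H_\star}\le C\sigma. \tag{A.5}$$

**The gradient-dependent ridge.** Replace $f$ by $b^2f(\cdot/b)$ and $\mathbf x_0$ by $b\mathbf x_0$. This preserves $\mathbf H_\star$, the variation, and (A.5). Up to rescaling the iterates, it only replaces $c_2$ by $c_2b^\gamma$. Taking $b$ small, we may assume $c_2\le\lambda\eta_0$.

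### A.4 ONE STEP BEFORE EXIT

Let $\mathbf m=\mathbf y-\mathbf x$. With the time index suppressed, (2.1) becomes

$$\mathbf x^+=\mathbf x+\mathbf m-\mathbf d,\qquad\mathbf m^+=\beta\mathbf m-h\mathbf d,\qquad\beta=\frac{1-q}{1+q},\quad h=\frac{q(\theta-1)}{1+q}\le\frac1\nu. \tag{A.6}$$

Put $\omega=q/\sigma$, so that $\omega\le\sigma$ and $\omega^2=q/\nu$. At time $k$, define

$$\zeta_j=x_j+\frac{i\,m_j}{j\omega},\qquad A_j(k)=e^{ij\omega k}\zeta_j\qquad(j=1,2).$$

Then $A(0)=A^\circ$. Let $C_1=5a_0+3$ and $R_b=3C_1\sigma\sqrt\lambda$. Let $T$ be the first time at which one of the following conditions fails:

$$\text{(I)}\ \ A(k)\in\mathcal U,\qquad\text{(II)}\ \ \|\boldsymbol\Pi\mathbf x\|\le R_b,\qquad\text{(III)}\ \ \ell x_3^2+\sigma^2v_3^2\le1.$$

All three hold initially. For the rest of this subsection, let $k<T$.

**The momentum point.** By (A.6), the vector $\boldsymbol\psi=h\mathbf x-\mathbf m$ obeys $\boldsymbol\psi^+=(1-h')\boldsymbol\psi+h'h\mathbf x$, where $h'=1+h-\beta\in[0,1]$. Initially $\boldsymbol\Pi\boldsymbol\psi=0$. Condition (II) thus gives $\|\boldsymbol\Pi\boldsymbol\psi\|\le hR_b$, and hence

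$$\|\boldsymbol\Pi\mathbf m\|\le2R_b/\nu. \tag{A.7}$$

Condition (I) gives $y_j=x_j+O(\omega)$ for $j=1,2$. Condition (III) gives $|y_3|\le|x_3|+q|v_3|\le2/\sqrt\ell$. In particular, the cutoff in (A.4) equals one near $\mathbf y$.

**Derivatives.** Write $\mathbf g=\nabla f(\mathbf y)$ and $\rho=\sigma c_\phi y_2$, so that $|\rho|\le0.01$. Differentiating (A.4) gives

$$\begin{aligned}g_1&=\lambda\big(y_1+\sigma(24y_1y_2+\tfrac65y_1^3)\big),&g_3&=\lambda\ell y_3,\\ g_2&=\lambda\big(4y_2+12\sigma y_1^2+O(\sigma^3)\big),&\boldsymbol\Pi\mathbf g&=(1+\rho)\boldsymbol\Pi\mathbf y.\end{aligned}\tag{A.8}$$

With $\mathbf g_{\mathcal V}=\mathbf g-\boldsymbol\Pi\mathbf g$, we obtain

$$\|\mathbf g_{\mathcal V}\|\le C_1\lambda,\qquad\|\mathbf g\|\le2R_b\le1,\qquad\|\nabla^2f(\mathbf y)-(1+\rho)\boldsymbol\Pi\|\le C(\lambda+\sigma R_b). \tag{A.9}$$

The total ridge in (2.2) lies in $[\eta_0,(1+2\lambda)\eta_0]$. Also $0.99\,\boldsymbol\Pi\preceq\nabla^2f\preceq1.01\,\mathbf I$. Writing $\mathbf d=\mathbf Z\mathbf g$ with $\mathbf Z=\mathbf S^\top\mathbf M^{-1}\mathbf S$, we conclude that

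$$\tfrac1{1.01}\mathbf W(\mathbf I+\mathbf W)^{-1}\preceq\mathbf Z\preceq\mathbf W,\qquad\mathbb E_k\mathbf Z\succeq0.4p\mathbf I,\qquad\|\boldsymbol\Pi\mathbf d\|^2\le1.02\,\mathbf g^\top\mathbf Z\mathbf g. \tag{A.10}$$

**Lemma A.3** (Mean step)**.** *Let $G_1(\mathbf y)=-6y_1y_2+\frac65y_1^3$ and $G_2(\mathbf y)=12y_1^2-120y_2^2$. For $k<T$,*
$$\begin{aligned}\mathbb E_kd_j&=q\big(j^2y_j+\sigma G_j(\mathbf y)+O(\sigma^2)\big)\qquad(j=1,2),\\ \mathbb E_kd_3&=q\ell y_3+O\big(q\sigma(\sqrt\ell+\sigma)\big).\end{aligned}$$

*Proof.* Both $\mathbf M/\eta_0$ and the matrix inverted in $\mathbf Z_\rho$ dominate $\mathbf I$. Their inverses therefore differ in norm by at most $C(\lambda+\sigma R_b)\|\mathbf W\|+2\lambda$. For a unit vector $\mathbf a$, we have $2\|\widetilde{\mathbf S}\mathbf e_j\|\|\widetilde{\mathbf S}\mathbf a\|\le\mathbf e_j^\top\mathbf W\mathbf e_j+\mathbf a^\top\mathbf W\mathbf a$. Lemma A.1, (A.2), and (A.9) now give

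$$\mathbb E_k|\mathbf e_j^\top(\mathbf Z-\mathbf Z_\rho)\mathbf g|\le CpR_b(\lambda+\sigma R_b)\le Cp\lambda(R_b+\sigma^3)\le Cq\sigma^2.$$

Hence $\mathbb E_kd_j=\phi(\rho)g_j+O(q\sigma^2)$ for $j=1,2,3$. The choice of $c_\phi$ gives $\lambda\phi(\rho)=q(1-30\sigma y_2+O(\sigma^2))$. Now substitute (A.8). □

Define the martingale differences $\xi_{j,k}=\sigma^{-1}(d_j-\mathbb E_kd_j)\mathbb 1_{\{k<T\}}$.

**Lemma A.4** (Noise)**.** *Fix $\iota,C'>0$. For finitely many deterministic complex weights with $|w_k|\le2$ and $\sum|w_k|^2\le C'/q$,*
$$\mathbb P\Big(\Big|\sum_kw_k\xi_{j,k}\Big|>\iota\Big)\le4e^{-c\Gamma},$$
*where $c>0$ depends only on $\iota$ and $C'$.*

*Proof.* By (A.10), $d_j^2\le(\mathbf e_j^\top\mathbf W\mathbf e_j)(\mathbf g^\top\mathbf W\mathbf g)$.

In model G, the quadratic form of $\mathbf W$ at a unit vector is $p/s$ times a chi-squared variable with $s$ degrees of freedom. So $\xi_{j,k}$ has conditional subexponential norm at most $CpR_b/\sigma\le C\sqrt{qp}\le C/\Gamma$.

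In model R, $\mathbf e_j^\top\mathbf W\mathbf e_j\le2p$ and $\|\mathbf W\|\le2$. So $\mathbb E_k\xi_{j,k}^2\le Cqp$ and $|\xi_{j,k}|\le C\sqrt q\le C\sqrt{r/n}\le C/\Gamma$.

In both cases (F3) gives $\mathbb E_ke^{t\xi_{j,k}}\le\exp(Ct^2q/\Gamma)$ for $|t|\le c\Gamma$. By successive conditioning, each one-sided tail of the real or imaginary part at level $\iota/2$ is at most $\exp(-t\iota/2+CC't^2/\Gamma)$. Take $t$ to be a small multiple of $\Gamma$. □

### A.5 PROOF OF THEOREM 3.2

Fix an integer $N\ge1$. For each of (I)–(III), we bound the probability that $T\le N$ and that this condition fails at time $T$.

**Condition (I): the oscillators.** For $k<T$, insert Lemma A.3 into (A.6). Use $\beta=1-2q+O(q^2)$, $h/\omega=\sigma^{-1}(1+O(\sigma^2))$, and $y_j=x_j+O(\omega)$. This gives

$$\mathbb E_k\zeta_j^+=(1-ij\omega)\zeta_j+qF_j(\zeta)+O\big(q(\sigma+1/\nu)\big),$$

where

$$F_j(\zeta)=-j^2\operatorname{Re}\zeta_j-2i\operatorname{Im}\zeta_j-\frac ijG_j(\operatorname{Re}\zeta).$$

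Set $\mathcal N_j(t,A)=e^{ijt}F_j(e^{-it}A_1,e^{-2it}A_2)$. Since $1-ij\omega=e^{-ij\omega}+O(q/\nu)$,

$$A_j(k+1)=A_j(k)+q\,\mathcal N_j(\omega k,A(k))+O\big(q(\sigma+1/\nu)\big)+w_{j,k}\xi_{j,k}. \tag{A.11}$$

The weights $w_{j,k}=-\sigma e^{ij\omega(k+1)}(1+ih/(j\omega))$ are deterministic and have modulus at most two.

The field $\mathcal N$ is a trigonometric polynomial in $t$ of degree at most six. Its coefficients are polynomials in $A$ and $\bar A$. The linear terms of $F_j$ contribute $-(j^2/2+1)A_j$ to its mean over $t$. With $x_j=\operatorname{Re}e^{-ijt}A_j$, the means of

$$e^{it}x_1x_2,\qquad e^{it}x_1^3,\qquad e^{2it}x_1^2,\qquad e^{2it}x_2^2$$

are $\frac14\bar A_1A_2$, $\frac38|A_1|^2A_1$, $\frac14A_1^2$, and $0$, respectively. Hence the mean $\overline{\mathcal N}$ is exactly the vector field (A.1).

Let $n_0=\lceil t_0/q\rceil$, and let $\iota$ be a small constant. Apply Lemma A.4 to every subinterval of $[0,N)$ of length at most $n_0$. Outside an event of probability $CN^2e^{-c\Gamma}$, the noise in (A.11) has sum at most $\iota$ in modulus on each of them. Assume this from now on.

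Suppose $A(k_0)\in\mathcal U_0$ and $k_0\le k\le\min\{k_0+n_0,T,N\}$. Cut $[k_0,k)$ into $O(\sigma^{-1/2})$ pieces of length at most $\lceil\sqrt\sigma/q\rceil$. On each piece, $A$ moves by $O(\sqrt\sigma+\iota)$. For $1\le|l|\le6$, the sum of $e^{il\omega k'}$ over any interval of indices $k'$ is $O(1/\omega)=O(\sigma/q)$.

Freezing $A$ at the start of a piece, we find that $q(\mathcal N-\overline{\mathcal N})$ sums to $O(\sigma+\iota\sqrt\sigma)$ on that piece. Adding the pieces gives

$$A(k)=A(k_0)+q\sum_{k'=k_0}^{k-1}\overline{\mathcal N}(A(k'))+O(\sqrt\sigma+\iota+1/\nu).$$

The sequence $\Phi_{q(k-k_0)}(A(k_0))$ satisfies the same relation with error $O(q)$. The field $\overline{\mathcal N}$ is Lipschitz on a ball containing $\mathcal U$. The discrete Gronwall inequality yields

$$\big|A(k)-\Phi_{q(k-k_0)}(A(k_0))\big|\le C(\sqrt\sigma+\iota+1/\nu)\le\delta_0,$$

once $\iota$ is small and $C_\star$ is large. By Lemma A.2, $A(k)\in\mathcal U$, and $A(k)\in\mathcal U_0$ if $k=k_0+n_0$. Induction over blocks shows that (I) holds through time $\min\{T,N\}$.

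**Condition (II): the bulk.** For $k<T$, let

$$B=\frac{\|\boldsymbol\Pi\mathbf x\|^2}{R_b^2},\qquad\mathbf b=\boldsymbol\Pi\mathbf y,\qquad V=\frac{\mathbf b^\top\mathbf Z\mathbf b}{2R_b^2}.$$

By (A.7), $\|\mathbf b\|^2/R_b^2$ is within $5/\nu$ of $B$. Use (A.10), expand $\mathbf g=(1+\rho)\mathbf b+\mathbf g_{\mathcal V}$, and apply Cauchy–Schwarz to the mixed term:

$$\begin{aligned}\|\boldsymbol\Pi\mathbf x^+\|^2&\le\|\mathbf b\|^2-2\mathbf b^\top\mathbf Z\mathbf g+1.02\,\mathbf g^\top\mathbf Z\mathbf g\\&\le\|\mathbf b\|^2-\tfrac12\mathbf b^\top\mathbf Z\mathbf b+2\mathbf g_{\mathcal V}^\top\mathbf Z\mathbf g_{\mathcal V}.\end{aligned}$$

Let $\mathbf e\in\mathcal V$ be a unit vector parallel to $\mathbf g_{\mathcal V}$. By (A.2) and (A.9), $2\|\mathbf g_{\mathcal V}\|^2/R_b^2\le1/(\nu p)$. Thus

$$B^+-B\le E:=\frac5\nu+\frac{\mathbf e^\top\mathbf W\mathbf e}{\nu p}-V.$$

Here $V\ge0$, and $\mathbb E_kV\ge0.09p$ whenever $B\ge1/2$. We claim that some deterministic $t\ge c\Gamma$ satisfies

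$$\mathbb E_ke^{tE}\le2\ \text{ always},\qquad\mathbb E_ke^{tE}\le1\ \text{ if }B\ge1/2.$$

In model G, $E$ has subexponential norm $O(p)$. Its mean is at most $0.01p$ always, and at most $-0.08p$ if $B\ge1/2$. By (F3), $t=c/p$ works for small $c$.

In model R, the squared entries of $\mathbf e$ are at most $3/n$. So $\mathbf e^\top\mathbf W\mathbf e\le4p$ and $E\le9/\nu-V$. Also $V\le1$. Take $t=\nu p/200$, which is at least $\max\{1,c\Gamma\}$. Then $9t/\nu=0.045p$. If $B\ge1/2$, convexity gives

$$\mathbb E_ke^{-tV}\le1-(1-e^{-1})\,\mathbb E_kV\le e^{-0.05p}.$$

This proves the claim.

It follows that $\mathbb E_ke^{tB^+}\le e^{tB}+2e^{t/2}$ before $T$. Since $B$ starts at zero, the expectation of $e^{tB}$ at time $\min\{T,N\}$ is at most $1+2Ne^{t/2}$. By Markov's inequality, exit through (II) by time $N$ has probability at most $3Ne^{-t/2}$.

**Condition (III): the smallest eigenvalue.** Put $\bar p=q\ell$, so that $\mu\le\bar p\le1$ by (A.3). Consider the scalar version of (2.1) with $d=\bar py$. Let $\tilde v=(1-q)v+qy$, which satisfies $q\tilde v=y-(1-q)x$. Then

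$$\bar p(x^+)^2\le\bar py^2-\bar p^2y^2,\qquad\mu(v^+)^2=\mu\tilde v^2-2\bar py\big(y-(1-q)x\big)+\bar p^2y^2/\nu.$$

Use $\mu\tilde v^2\le(1-q)\mu v^2+q\bar py^2$ and $2xy\le x^2+y^2$. The quantity $\bar px^2+\mu v^2=q(\ell x^2+\sigma^2v^2)$ then contracts by the factor $1-q$. So this linear map has norm at most $1-q/2$ in the norm $(\ell x^2+\sigma^2v^2)^{1/2}$.

The pair $(x_3,v_3)$ starts at zero and follows this map with the added input $-(d_3-\bar py_3)(1,\theta)$. The vector $(1,\theta)$ has norm at most $2/\sigma$. By Lemma A.3, the conditional means of the inputs contribute at most $C(\sqrt\ell+\sigma)\le1/2$ to the norm at any time $k\le T$.

In orthonormal coordinates for this norm, each of the two remaining components has the form $\sum_{k'<k}w_{k'}\xi_{3,k'}$. The weights are deterministic for each $k$, and $|w_{k'}|\le2(1-q/2)^{k-1-k'}$. Apply Lemma A.4 with $\iota=1/4$ for each $k\le N$. Exit through (III) by time $N$ has probability at most $CNe^{-c\Gamma}$.

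**Conclusion.** Altogether, $\mathbb P(T\le N)\le CN^2e^{-c\Gamma}$. For $N=\lfloor e^{c\Gamma/4}\rfloor$ and large $C_\star$, this is at most $e^{-c\Gamma/4}$. For $k<T$, property 2 of Lemma A.2 gives $x_1^2+x_2^2\ge c_0$. Hence $f(\mathbf x_k)\ge0.49c_0\lambda$, whereas $f(\mathbf x_0)\le29\lambda$ and $f_\star=0$. □

## B PROOFS FOR THE UPPER BOUND AND THE COROLLARIES

### B.1 A SECOND-MOMENT BOUND FOR PERTURBED SYSTEMS

Write

$$\mathbf M^\circ=\mathbf S\mathbf H\mathbf S^\top+\eta\mathbf I,\qquad\mathbf P=\mathbf H^{1/2}\mathbf S^\top(\mathbf M^\circ)^{-1}\mathbf S\mathbf H^{1/2}\preceq\mathbf I,\qquad\overline{\mathbf P}=\mathbb E\mathbf P.$$

We import the first-moment bounds of Anonymous (2026, Lemma B.1, (3.13), (B.12), and (B.13)):

$$\overline{\mathbf P}\succeq\mu\mathbf I,\qquad\overline{\mathbf P}\succeq c_\mu\mathbf H(\mathbf H+\tau\mathbf I)^{-1}. \tag{B.1}$$

In model G, $c_\mu=c_{\rm G}$ and $\tau=2\eta$. In model R, where the bound rests on Rathore et al. (2026), $c_\mu=1/2$ and $1+\tau/\eta\le2n/r$. The next lemma extends the variance argument of Dereziński et al. (2025) and Anonymous (2026).

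**Lemma B.1** (Perturbed second moment)**.** *Let $0\le\delta<1$, and suppose that $\mathbf M=\mathbf M(\mathbf S)$ satisfies $(1-\delta)\mathbf M^\circ\preceq\mathbf M\preceq(1+\delta)\mathbf M^\circ$. Then $\mathbf Q=\mathbf H^{1/2}\mathbf S^\top\mathbf M^{-1}\mathbf S\mathbf H^{1/2}$ satisfies*
$$\mathbb E[\mathbf Q\overline{\mathbf P}^{-1}\mathbf Q]\preceq(1-\delta)^{-2}\nu_0\overline{\mathbf P}.$$

*Proof.* By (B.1), $\mathbf H^{1/2}\overline{\mathbf P}^{-1}\mathbf H^{1/2}\preceq c_\mu^{-1}(\mathbf H+\tau\mathbf I)$. We also have

$$\mathbf S(\mathbf H+\tau\mathbf I)\mathbf S^\top\preceq(1+\tau\|\mathbf S\|^2/\eta)\mathbf M^\circ,\qquad\mathbf M^{-1}\mathbf M^\circ\mathbf M^{-1}\preceq(1-\delta)^{-2}(\mathbf M^\circ)^{-1}.$$

Together these give

$$\mathbf Q\overline{\mathbf P}^{-1}\mathbf Q\preceq c_\mu^{-1}(1-\delta)^{-2}(1+\tau\|\mathbf S\|^2/\eta)\,\mathbf P.$$

This settles model R, where $\|\mathbf S\|=1$.

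In model G, work in an eigenbasis of $\mathbf H$. Sign symmetry of the columns of $\mathbf S$ makes $\mathbb E[\|\mathbf S\|^2\mathbf P]$ diagonal. Since $\mathbf P\preceq\mathbf I$ and $\mathbf P\preceq\mathbf H^{1/2}\mathbf S^\top\mathbf S\mathbf H^{1/2}/\eta$, fact (F1) bounds its $i$th diagonal entry by

$$36\frac ns\min\Big\{1,\frac{\lambda_i}\eta\Big\}\le108\frac ns\cdot\frac{\lambda_i}{\lambda_i+2\eta}.$$

Thus $\mathbb E[\|\mathbf S\|^2\mathbf P]\preceq108(n/s)\overline{\mathbf P}/c_{\rm G}$. The claim follows from $C_{\rm G}\ge217/c_{\rm G}^2$. □

### B.2 PROOF OF THEOREM 4.1

Let $\mathbf z,\mathbf w,\mathbf u$ be the images of $\mathbf x_k,\mathbf v_k,\mathbf y_k$ under $\mathbf x\mapsto\mathbf H^{1/2}(\mathbf x-\mathbf x_\star)$. Let $F$ be $f-f_\star$ in these coordinates, and let $\mathbf g=\nabla F(\mathbf u)$. Define

$$\mathcal E=F(\mathbf z)+\frac\mu2\|\mathbf w\|^2_{\overline{\mathbf P}^{-1}}.$$

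When $\mathbf y_k\in\mathcal B$, Lemma B.1 applies with $\delta=\epsilon$ in the fresh case and $\delta=0$ in the frozen case. In both cases,

$$\delta\le\epsilon_0,\qquad\theta\delta^2\le1/50,\qquad\nu\ge2\nu_0,\qquad q\le1/\nu\le1/32.$$

**Containment.** Suppose $\mathbf x_k\in\mathcal B$ and $\mathcal E\le R^2/25$. Since $q^2\le\mu$ and $\overline{\mathbf P}\preceq\mathbf I$,

$$\|\mathbf u\|^2\le2\|\mathbf z\|^2+2q^2\|\mathbf w\|^2\le5\mathcal E.$$

Hence $\mathbf y_k\in\mathcal B$ and $\|\mathbf Q\mathbf g\|\le1.03\|\mathbf u\|$. The whole trial segment lies in $\mathcal B$. By Lemma 2.1, $t_k=1$, and so $\mathbf x_{k+1}\in\mathcal B$.

**Contraction.** We have $(1+\delta)^{-1}\overline{\mathbf P}\preceq\mathbb E_k\mathbf Q\preceq(1-\delta)^{-1}\overline{\mathbf P}$. Lemma 2.1 therefore gives

$$\mathbb E_kF(\mathbf z^+)\le F(\mathbf u)-0.48\|\mathbf g\|^2_{\overline{\mathbf P}}. \tag{B.2}$$

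Put $\tilde{\mathbf w}=(1-q)\mathbf w+q\mathbf u$ and $\widetilde{\mathcal E}=\frac\mu2\|\tilde{\mathbf w}\|^2_{\overline{\mathbf P}^{-1}}$. Expand $\mathbf w^+=\tilde{\mathbf w}-\theta\mathbf Q\mathbf g$, using $\mu\theta=q$, $\mu\theta^2=1/\nu$, and Lemma B.1:

$$\frac\mu2\mathbb E_k\|\mathbf w^+\|^2_{\overline{\mathbf P}^{-1}}\le\widetilde{\mathcal E}-q\,\tilde{\mathbf w}^\top\mathbf g+2q\delta\|\tilde{\mathbf w}\|_{\overline{\mathbf P}^{-1}}\|\mathbf g\|_{\overline{\mathbf P}}+0.26\|\mathbf g\|^2_{\overline{\mathbf P}}. \tag{B.3}$$

We bound the first three terms in turn. Convexity and $\overline{\mathbf P}\succeq\mu\mathbf I$ give

$$\widetilde{\mathcal E}\le(1-q)\frac\mu2\|\mathbf w\|^2_{\overline{\mathbf P}^{-1}}+\frac q2\|\mathbf u\|^2\le1.1\,\mathcal E.$$

The identity $q\tilde{\mathbf w}=\mathbf u-(1-q)\mathbf z$ and strong convexity give

$$-q\,\tilde{\mathbf w}^\top\mathbf g=(1-q)\mathbf g^\top(\mathbf z-\mathbf u)-q\,\mathbf g^\top\mathbf u\le(1-q)F(\mathbf z)-F(\mathbf u)-\frac{q(1-\epsilon)}2\|\mathbf u\|^2.$$

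By Young's inequality, the third term is at most

$$0.2\|\mathbf g\|^2_{\overline{\mathbf P}}+10q\theta\delta^2\,\widetilde{\mathcal E}\le0.2\|\mathbf g\|^2_{\overline{\mathbf P}}+0.22q\,\mathcal E.$$

Adding (B.2) and (B.3) now yields

$$\mathbb E_k\mathcal E^+\le(1-q)\mathcal E+\frac{q\epsilon}2\|\mathbf u\|^2+0.22q\,\mathcal E\le(1-q/2)\mathcal E.$$

**Exit.** We finish with the stopping argument of Anonymous (2026). Let $T$ be the first time that $\mathcal E_k>R^2/25$, and let $\mathcal G=\{T=\infty\}$. The stopped energy is a nonnegative supermartingale. Since $\mathbf v_0=\mathbf x_0$, we have $\mathcal E_0\le1.01\|\mathbf z_0\|^2$ and $\mathcal E_0\le2.02F(\mathbf z_0)$. Thus $\mathbb P(T<\infty)\le25\mathcal E_0/R^2\le0.01$.

Induction gives $\mathbb E[\mathcal E_k\mathbb 1_{\{T>k\}}]\le(1-q/2)^k\mathcal E_0$. Restricting to $\mathcal G$ and dividing by its probability completes the proof. □

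### B.3 PROOFS OF THE COROLLARIES

*Proof of Corollary 4.2.* The variation on the ellipsoid of radius $R=\epsilon/L$ is at most $\epsilon\asymp\bar\kappa_r^{-1/4}$. Apply Theorem 4.1. The last claim is (A.5). □

*Proof of Corollary 4.3.* For the upper bound, apply Theorem 4.1 with $R=\infty$ and $\theta=\min\{\theta_0/\sqrt2,1/(50\epsilon^2)\}$. This gives

$$N_\theta\le\frac C{\mu\theta}\le C\frac nr\big(\sqrt K+\epsilon^2K\big).$$

For the lower bound, first suppose $\theta\ge C/\epsilon^2$ with $C$ large. Then Assumption 3.1 holds, and the function of Theorem 3.2 belongs to $\mathcal F$. For small $c_*$, we obtain $N_\theta\ge e^{c\Gamma}$. This is at least $nK/r$ by the assumed upper bound on $K$.

Otherwise $\theta\le\min\{\theta_0,C/\epsilon^2\}$, and it suffices to prove $N_\theta\ge c/q$. Take a quadratic in $\mathcal F$ with minimizer zero, and start at a unit eigenvector for $\lambda_n$. The matrix $\overline{\mathbf P}$ is diagonal in the eigenbasis. So the mean of this coordinate follows the scalar recursion (A.6) with $d=\bar py$, where $\bar p\le\lambda_n/\eta\le C\mu$.

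As long as $|y|\le2$, after $k$ steps we have

$$|m|\le2kh\bar p,\qquad|x-1|\le2k\bar p+k^2h\bar p.$$

Since $\bar p\le Cq$ and $h\bar p\le Cq^2$, induction keeps both quantities below $1/2$ for $k\le c/q$. By Jensen's inequality, $\mathbb Ef(\mathbf x_k)\ge f(\mathbf x_0)/4$ for these $k$. □
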